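# Sublogarithmic Approximation for Non-Uniform Multi-Commodity Buy-at-Bulk with Edge Costs or Low-Degree Node Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-uniform buy-at-bulk network design, $h$ demands must be routed in an undirected graph whose edges or nodes have their own sub-additive cost functions. The best known approximation ratio is $O(\log h)$. For node costs this is optimal unless P = NP, and for edge costs it matches the integrality gap of the flow relaxation. We give a deterministic polynomial-time $O(\log h\,\log\log\log h/\log\log h)$-approximation for edge costs, with arbitrary pairs and demands. The ratio remains $o(\log h)$ for node costs if the nodes that carry a cost have degree $(\log h)^{o(1)}$. For unrestricted node costs, in the two-cost formulation, the algorithm loses a factor $O(\log h)$ on the fixed cost of the optimum but only $O(\log h/\log\log h)$ on its routing cost.

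## 1 Introduction

When capacity is sold with a volume discount, it pays to merge traffic onto common routes even if the routes become longer. Buy-at-bulk network design asks how to strike this balance. We are given an undirected graph $G=(V,E)$ on $n$ nodes and pairs $s_1t_1,\dots,s_ht_h$ with demands $\delta_i>0$. Carrying $x$ units through an edge or node $a$ costs $f_a(x)$, where $f_a$ is monotone and sub-additive. All demands must be routed at least total cost. In the *non-uniform* problem the functions $f_a$ are unrelated to each other.

Following Chekuri, Hajiaghayi, Kortsarz and Salavatipour [11], we write MC for the problem with costs on edges only and NMC for the problem that also has costs on nodes. Subdividing the edges turns MC into the case of NMC in which every node with a cost has degree two.

Up to a constant factor, NMC reduces to its *two-cost* formulation [11, Section 2]. Each node $v$ has a rational cost $c(v)\ge0$ and a rational length $\ell(v)\ge0$. A solution is a set $V'\subseteq V$ in which every pair is connected, and its value is

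$$c(V')+\sum_{i=1}^h\delta_i\,\ell_{V'}(s_i,t_i),$$

where $\ell_{V'}$ is distance in $G[V']$. We write $\mathrm{OPT}_c$ and $\mathrm{OPT}_\ell$ for the two terms of an optimum solution, its fixed cost and routing cost, and $\mathrm{OPT}$ for their sum.

The main theorem of [11] is an $O(\log^4h)$-approximation for NMC. Gholami and Hajiaghayi [16] recently improved this to $O(\log h)$. They also showed that the flow relaxation has integrality gap $\Omega(\log h)$ even for MC. Our main result goes below this bound. Let $\Delta\ge2$ bound the degrees of the nodes of positive cost, and put

$$\tau=\min\{\log\log h,\ \log\Delta+\log\log\log h\}.$$

**Theorem 1.1** *There is a deterministic polynomial-time algorithm for two-cost NMC that returns a solution of value*

$$O\!\left(\frac{\log h}{\log\log h}\right)\cdot\big(\tau\cdot\mathrm{OPT}_c+\mathrm{OPT}_\ell\big).$$

For every graph this is at most $O(\log h)\,\mathrm{OPT}_c+O(\log h/\log\log h)\,\mathrm{OPT}_\ell$. With unrestricted degrees the first coefficient cannot be improved unless P = NP, because set cover is a special case with zero lengths [11].

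The reduction to two costs replaces each node by several copies. If a free node is first placed on every edge, the copies have the same degree as the original node. Hence the following holds for general cost functions as well.

**Corollary 1.2** *MC has a deterministic polynomial-time $O(\log h\,\log\log\log h/\log\log h)$-approximation. NMC has an $o(\log h)$-approximation when $\Delta=(\log h)^{o(1)}$.*

The algorithm also controls the length of each individual pair.

**Theorem 1.3** *Suppose each pair has a length bound $L_i>0$, and some node set of cost $C$ connects every pair within its bound. In deterministic polynomial time we can find a node set of cost $O(\tau\log h/\log\log h)\cdot C$ that connects every pair $i$ within length $O(\log h/\log\log h)\cdot L_i$.*

These improvements are asymptotic, and the hidden constants are very large. Unlike the algorithm of [16], ours is not claimed to be strongly polynomial, and its guarantee is relative to the integral optimum. The latter is unavoidable in view of the integrality gap.

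### 1.1 Related Work

Meyerson, Munagala and Plotkin [22] gave an $O(\log h)$-approximation for edge costs when all pairs share a sink. The first non-trivial ratio for arbitrary pairs is due to Charikar and Karagiozova [9]. Junction trees led to the $O(\log^4h)$ ratio of [11], and to the $O(\log^3n)$ ratio of Kortsarz and Nutov [20] for polynomially bounded demands. Chekuri and Jain [12] proved a bound relative to the flow relaxation that is polylogarithmic for such demands. Andrews [3] showed that MC is $\Omega(\log^{1/2-\epsilon}n)$-hard to approximate unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$.

| | Edge costs (MC) | Node costs (NMC) |
|---|---|---|
| [11] | $O(\log^4h)$ | $O(\log^4h)$ |
| [20], polynomial demands | $O(\log^3n)$ | $O(\log^3n)$ |
| [16] | $O(\log h)$ | $O(\log h)$ |
| This paper | $O\big(\frac{\log h\,\log\log\log h}{\log\log h}\big)$ | $O\big(\frac{\tau\log h}{\log\log h}\big)$ |

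Table 1: Approximation ratios for the non-uniform multi-commodity problem.

For length bounds, logarithmic factors in both cost and length were obtained for trees by Marathe et al. [21] and for arbitrary pairs in [16]. For spanning trees, Hershkowitz and Huang [18] obtained a sublogarithmic length factor with a polylogarithmic cost factor.

The closest work is [16]. That paper packs centres at geometrically spaced cost scales, an idea related to [5]. It buys expensive nodes by a single set cover, and connects the centres by ball growing while merging them across length scales. The first stage of our Lemma 3.2 and our Lemma 3.3 are counterparts of those steps. We also use decompositions of trees into small components and linear programs over such components [7, 8], colour coding [1], region growing [4], and the analysis of the greedy online Steiner tree [19]. The main new ingredient is the bound on the number of exceptional scales in Section 4.

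**Organization:** Section 2 fixes notation and outlines the algorithm. Section 3 connects every terminal to one of a small number of hubs. Section 4 connects the hubs and proves Theorems 1.1 and 1.3. Section 5 lists open problems. Appendix A contains a deferred proof.

## 2 Preliminaries

Logarithms are to base 2, and $H_k$ is the $k$th harmonic number. We assume that $h$ exceeds a large absolute constant, since otherwise each pair can be routed on its own. Let $K$ be the largest power of two with $K^{60}\le\log h$, and let $\beta=\lceil\log_Kh\rceil$. Then

$$\beta=\Theta(\log h/\log\log h),\qquad h^{1/\beta}\le K,\qquad \log\beta\le K,\qquad \tau\le K,\qquad K^{51}\le\beta .$$

**Normalization.** Attach a free node (zero cost and length) to every node. Hang the ends of the pairs from these new nodes as $2h$ distinct free leaves, called *terminals*. This raises $\Delta$ by at most one. Give each edge $uv$ the length $(\ell(u)+\ell(v))/2$. Paths between terminals keep their lengths, and from now on only edges have lengths.

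Fix an optimum solution $V^*$, and let $d^*$ be distance in $G[V^*]$. If $\mathrm{OPT}_c=0$, the set of all zero-cost nodes is optimal. Otherwise we try polynomially many guesses to obtain $B\in[2\mathrm{OPT}_c,4\mathrm{OPT}_c]$ and $\Lambda\in[2\mathrm{OPT},4\mathrm{OPT}]$. Round costs up to multiples of $B/(2n)$, delete nodes of cost above $B$, and add $\Lambda/(2n\sum_i\delta_i)$ to every edge length. Now all lengths are positive, and

$$c(V^*)\le B,\qquad \sum_i\delta_i\,d^*(s_i,t_i)\le\Lambda .$$

Because of the rounding, a shortest path subject to a cost bound can be found by dynamic programming.

**Length bounds.** Most of the paper works with tentative bounds $L_i$, each a power of two. Pair $i$ and its terminals are *good* if $d^*(s_i,t_i)\le L_i$, and *bad* otherwise. A *refutation* is a probability distribution on the terminals that gives mass at least $1/4$ to the bad ones. Our goal is the following.

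**Proposition 2.1** *Given the $L_i$, a deterministic polynomial-time procedure returns either a refutation, or a node set of cost $O(\beta\tau B)$ that connects every pair $i$ within length $O(\beta L_i)$.*

For a terminal $s$ of pair $i$ we write $L_s=L_i$. If $s$ is good, $P_s$ is a shortest path in $G[V^*]$ from $s$ to the other end of the pair. We order the terminals by nondecreasing $L_s$. The words *earlier* and *later*, applied to terminals, refer to this order.

**Scales.** Let $r_j=K^jB/h$. Let $\gamma_i$ be the least cost of an $s_i$–$t_i$ path of length at most $L_i$.

- If $\gamma_i>B$, or no such path exists, then pair $i$ is bad and the point mass on $s_i$ is a refutation.
- If $\gamma_i<K^4r_0$, we buy the path and discard the pair. These paths cost at most $K^4B$ in total.
- Every other pair, together with its terminals, has a *class* $j\ge1$ defined by $K^3r_j\le\gamma_i<K^4r_j$.

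The largest class $J$ is at most $\beta$. Let $T_j$ be the set of terminals of class at least $j$.

**Links and nets.** The procedure buys nodes as it goes, starting with all zero-cost nodes. An *$(r,L)$-link* is a walk of length at most $L$ whose unbought nodes have total cost at most $r$. A set $Z\subseteq T$ of terminals is an *$(r,\sigma)$-net* of $T$ if every $s\in T$ has an $(r,\sigma L_s)$-link to a member of $Z$ that is not later than $s$. We use two facts.

- **(N1)** An $(r',\sigma')$-net of an $(r,\sigma)$-net of $T$ is an $(r+r',\sigma+\sigma')$-net of $T$.
- **(N2)** If every $s\in T$ has an $(r,\sigma L_s)$-link to one of $k$ given nodes, then $T$ has a $(2r,2\sigma)$-net of size at most $k$. To obtain it, take the earliest terminal linked to each node.

**Balls.** For the analysis, let $\mathcal B(s)=\{v\in V^*:d^*(s,v)\le2L_s\}$. A set $U$ of terminals is *$q$-gatherable* if some $Y\subseteq V^*$ with $|Y|\le q$ satisfies $d^*(s,Y)\le4L_s$ for all $s\in U$.

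The *packing* of $U$ is obtained by scanning $U$ in order and keeping each terminal whose ball is disjoint from the balls kept so far. If the packing has at most $q$ members, then $U$ is $q$-gatherable. The ball of a good $s\in T_j$ contains $P_s$, which costs at least $K^3r_j$. Hence

$$\text{the good terminals of }T_j\text{ are }B/(K^3r_j)\text{-gatherable.}\tag{1}$$

We use the following known results. A *$t$-spanner* is a subgraph that preserves all distances within a factor $t$.

**Theorem 2.2** *Consider a graph with $N$ nodes and positive edge lengths, and an integer $k\ge1$. Each of the following can be computed in deterministic polynomial time:*

1. *a $(2k-1)$-spanner with $O(N^{1+1/k})$ edges [2];*
2. *a $4k$-spanner whose total length is $O(N^{1/k})$ times that of a minimum spanning forest [10, 6];*
3. *a tree on $k$ nodes, if there is one, of length at most twice the minimum [15].*

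We also use the fact that greedy set cover, with sets of size at most $k$, costs at most $H_k$ times any fractional cover [13].

### 2.1 Overview of Algorithmic Ideas

The algorithm of [16] has $O(\log h)$ cost scales, spends $O(B)$ on the centres of each, and uses a spanner of logarithmic stretch. We use scales of ratio $K$ and spanners of stretch $O(\beta)$. This reduces both logarithms to $\beta$, but it multiplies the cost of every scale by a power of $K$. The work lies in recovering that factor.

At a scale $r$ well below the cost of its path, a terminal has a large part of the optimum nearby. By (1), $B/(K^3r)$ centres then suffice in place of $B/r$. Section 3 finds almost so few centres, which we call *hubs*, through a linear program over trees with $O(\log h)$ terminals each.

At the scale of the pair's own cost this argument is not available. We attempt the same reduction anyway, and call the scale *exceptional* if the attempt fails. On an exceptional scale we spend $K^{O(1)}B$ on connections that help all higher scales. Section 4 shows that any later failure is then caused either by bad pairs or by a part of the optimum that has hardly been charged before. So after $K^6$ exceptional scales we have a refutation, and the spending up to that point is negligible.

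## 3 Connecting Terminals to Few Hubs

### 3.1 Gathering a set of terminals

**Lemma 3.1** *Given a set $N$ of terminals and $q>0$ with $|N|\le q\log h$, we can do one of the following in polynomial time:*

*(a) buy nodes of cost $O(\tau B)$ and return a $(0,O(1))$-net of $N$ of size $O(\tau q)$;*

*(b) return a probability distribution on $N$ that gives mass at most $1/2$ to every $q$-gatherable subset.*

**Proof.** Let $\kappa=\lceil\log h\rceil$ and $R=B/q$. A *piece* $Q$ is a tree in $G$ with a root $v_Q$ and a set $N_Q\subseteq N$ of at most $2\kappa$ of its nodes, called its *clients*. Each client $s$ must be within tree distance $12L_s$ of the root. The piece is *strict* if this holds with $4L_s$. Its price is

$$p_Q=c(Q-v_Q)+c(v_Q)/\Delta+R .$$

Consider the following linear program in nonnegative variables:

$$\min\ \sum_Qp_Qx_Q+\sum_vc(v)u_v$$

$$\sum_{Q:\,s\in N_Q}x_Q\ge1\quad(s\in N),\qquad\quad f_{sv}:=\sum_{Q:\,s\in N_Q,\,v_Q=v}x_Q\le u_v\quad(s\in N,\ v\in V).$$

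Its dual maximizes $y(N)$ over $y,\pi\ge0$ subject to

$$\sum_{s\in N_Q}(y_s-\pi_{sv_Q})\le p_Q\quad\text{for all }Q,\qquad\quad\sum_s\pi_{sv}\le c(v)\quad\text{for all }v.\tag{2}$$

Appendix A shows that whenever a strict piece violates (2), some violating piece can be found in polynomial time. Run the ellipsoid method [17] on (2) together with the equation $y(N)=10B$. There are two possible results.

*A dual point is found.* This point satisfies (2) for all nodes and all strict pieces. We claim that $y/(10B)$ is as required in (b).

Let $U\subseteq N$ be $q$-gatherable, and take a shortest-path forest in $G[V^*]$ from the corresponding set $Y$. While some subtree contains at least $\kappa$ unassigned members of $U$, take a deepest root $v$ of such a subtree. Form a piece from $v$ and enough of its child subtrees to obtain between $\kappa$ and $2\kappa$ clients, and delete those child subtrees. What finally remains of each tree is one more piece, if it has clients.

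This gives at most $|N|/\kappa+q\le2q$ strict pieces. Each node is a non-root node of at most one of them, and a node of positive cost is the root of at most $\Delta$ of them. Their prices therefore sum to at most $B+B+2qR=4B$. Adding their constraints gives $y(U)\le4B+c(V^*)\le5B$.

*No dual point is found.* The polynomially many pieces generated then support a primal solution of value less than $10B$. By splitting pieces and dropping clients we may assume $\sum_vf_{sv}=1$ for all $s$. We may also assume $u_v=\max_sf_{sv}\le1$.

In one *trial*, open each node $v$ with probability $u_v$. Then take each piece $Q$ with an open root with probability $x_Q/u_{v_Q}$. All choices are independent. Terminal $s$ is a client of a taken piece rooted at $v$ with probability at least $u_v(1-e^{-f_{sv}/u_v})\ge f_{sv}/2$. So a trial misses $s$ with probability at most $e^{-1/2}$.

Given any weights $w_s\ge0$, perform $t=\lceil2\ln(1+w(N)/B)\rceil$ trials, and let $U$ be the set of terminals missed by all of them. Add up the prices of the taken pieces, the costs of the opened nodes, and $w(U)$. This sum has expectation at most $(10t+1)B$. Its conditional expectations are explicit sums of products, so we can attain the bound deterministically. We buy the opened nodes and the taken pieces.

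It remains to choose weights for which $t=O(\tau)$ and $U$ can be served at price at most $w(U)$, where each new root is charged $R$. The total price is then $O(\tau B)$, so there are $O(\tau q)$ roots, and (N2) gives (a). There is one choice of weights for each term in the definition of $\tau$.

The first choice is $w_s=R$, with every missed terminal becoming its own root. Then $w(N)\le B\log h$, so $t=O(\log\log h)$.

For the second choice, take an Euler tour of each piece $Q$ in the support. Its cost, counted with repetitions, is at most $\Delta c(Q)\le\Delta^2p_Q$. Mark one visit to each client. For the earliest client $s$, let $w_{Q,s}=R$. For any other client $s$, let its *parent* be the earlier client that is cheapest to reach along the tour, and let $w_{Q,s}$ be the cost of that segment.

If $k$ clients with parents have $w_{Q,s}\ge d$, then these clients and the earliest one are pairwise at least $d$ apart on the tour. Thus $kd\le\Delta^2p_Q$, and so $\sum_sw_{Q,s}\le2\Delta^2H_{2\kappa}p_Q$. Set

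$$w_s=H_{2\kappa}\sum_{Q:\,s\in N_Q}x_Qw_{Q,s}.$$

Then $w(N)=O(\Delta^2\log^2\kappa)B$, so $t=O(\log\Delta+\log\log\log h)$.

To serve $U$, start at any $s\in N_Q\cap U$ and follow parents until reaching a client outside $U$ or the earliest client. Call this client the *head* of $s$. The members of $N_Q\cap U$ with a common head form a *bundle*, whose price is the sum of their $w_{Q,s}$.

Buying the tour segments of a bundle joins each member $s$ to the head inside the tree $Q$, and hence within length $24L_s$. If the head is outside $U$, it is within $12L_s$ of a root already. Otherwise it is the earliest client and belongs to the bundle, and its charge $R$ pays for making it a root.

The bundles, weighted by the $x_Q$, cover $U$ fractionally at price $w(U)/H_{2\kappa}$. Each has at most $2\kappa$ members. Greedy set cover therefore serves $U$ at price at most $w(U)$. □

### 3.2 Choosing the hubs

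**Lemma 3.2** *In polynomial time we can either find a refutation, or buy nodes of cost $O(\beta\tau B)$ and find, for every $1\le j\le J$, a $(\sigma r_j,\sigma)$-net $Z_j$ of $T_j$ with $|Z_j|=O(\tau B/(K^3r_j))$. Here $\sigma$ is an absolute constant.*

**Proof.** In the first stage we find a $(4r_j,4)$-net of each $T_j$ of size $O(B\log^2h/r_j)$. For a good $s\in T_j$, its *stem* at scale $j$ is the shortest prefix of $P_s$ of cost at least $r_j$. Without its last node, the stem costs less than $r_j$.

Suppose $\Delta\le\log h$. Scan $T_j$ in order, and keep $s$ unless it has a $(2r_j,2L_s)$-link to a terminal already kept. The stems of the good kept terminals are disjoint once their last nodes are removed. So a node lies on at most $\Delta+1$ of these stems, and at most $(\Delta+1)B/r_j$ kept terminals are good. If more than twice that many are kept, the uniform distribution on them is a refutation.

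Suppose $\Delta>\log h$, so that $\beta\tau=\Theta(\log h)$. Say that a node $v$ *reaches* the element $(s,j)$, where $s\in T_j$, if some $s$–$v$ path of length at most $2L_s$ costs at most $2r_j$ apart from $v$. For a nonempty set $I$ of scales, the set $(v,I)$ consists of the elements $(s,j)$ with $j\in I$ that $v$ reaches. Its price is $c(v)+\sum_{j\in I}r_j/\beta$.

At each scale $j$, choose a maximal family of disjoint stems by scanning the good terminals of $T_j$ in order. It has at most $B/r_j$ members, and their last nodes reach every $(s,j)$ with $s$ good. Hence the elements with good terminals have a cover of price at most $2B$.

While the set $U$ of uncovered elements is nonempty, choose a set whose price is at most $4B/|U|$ times the number of its elements in $U$. Such a set is easy to search for, since for fixed $v$ the scales contribute independently. If none exists, fewer than half of the elements of $U$ have good terminals, which gives a refutation.

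Otherwise we obtain a cover of price at most $4BH_{2h\beta}=O(B\log h)$, and we buy its nodes. Scale $j$ occurs in $O(\beta B\log h/r_j)$ of the chosen sets, so (N2) gives the net.

In the second stage, fix $j$ and put $q_0=B/(K^3r_j)$. Apply Lemma 3.1 to the current net $N$ with $q=\max\{q_0,|N|/\log h\}$. By (1), outcome (b) is a refutation. In outcome (a), replace $N$ by the new net, and stop if $q=q_0$.

Initially $|N|=O(q_0K^3\log^2h)$, and every call with $q>q_0$ multiplies $|N|$ by $O(\tau/\log h)$. Since $K^3\tau^2=o(\log h)$, there are at most three calls. The result follows from (N1). □

Let $z_j(s)\in Z_j$ be the hub to which $s\in T_j$ is linked. Put $Z_0=T_1$ and $z_0(s)=s$. Note that $|Z_j|\le B/r_j$ for $j\ge1$.

### 3.3 Reaching the hubs

**Lemma 3.3** *At cost $O(\beta\tau B)$ we can give every terminal $s$ of class $j$ a $(0,O(\beta L_s))$-link to $z_j(s)$, for all $j$ at once.*

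**Proof.** Regard members of different sets $Z_j$ as different hubs. A hub in $Z_j$ has *level* $j$ and *weight* $r_j$. The total weight is $W=O(B+\beta\tau B/K^3)$.

Split the terminals into $O(\log\beta)=O(K)$ groups so that distinct values of $L_s$ within a group differ by a factor of at least $\beta^2$. We serve each group separately at cost $O(K^2W)$, which proves the lemma.

Within a group there is one stage for each value $L$ of $L_s$, in increasing order. At the start of the group all hubs are *live*. We maintain the following invariant: at the start of stage $L$, every hub $z$ has a $(0,L)$-link to a live hub $\hat z$ of at least the same level.

In stage $L$, form a bipartite multigraph between the live hubs and the terminals with $L_s=L$. For each $j$ from $0$ up to the class of $s$, join $s$ to $\hat z_j(s)$ by an edge of *rank* $j$. This edge represents a $(\sigma r_j,(\sigma+1)L)$-link, and its hub has level at least $j$.

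While terminals remain in this graph, let $o$ be a hub of highest level that still has a neighbour. Let $d(z)$ be half the number of edges on a shortest path from $z$ to $o$. Let $W_k$ be the weight of the hubs $z\ne o$ with $d(z)\le k$. Choose the least $k\ge1$ with $W_{k+1}\le KW_k$. If $W_1=0$ then $k=1$. Otherwise $W_1\ge r_0$, and so $k=O(\beta)$.

We claim that all hubs with $d(z)\le k+1$ can be joined to $o$ within length $O(\beta L)$, at cost $O(KW_{k+1})$. Take such a hub $z\ne o$, of level $j$, and a shortest path $z=v_0,a_1,v_1,a_2,v_2,\dots,o$, in which the $a_i$ are terminals. Let $m\ge1$ be least such that $v_m=o$ or $v_m$ has level at least $j':=j-m+2$. Each $v_i$ with $i<m$ has level at most $j-i+1$. In particular $j'\ge0$.

If the edge $a_mv_m$ has rank at most $j'$, let $\mathrm{next}(z)=v_m$. Otherwise $a_m$ has class greater than $j'$, and we let $\mathrm{next}(z)=\hat z_{j'}(a_m)$. Buy the links along the path from $z$ to $a_m$, and the link of rank at most $j'$ from $a_m$ to $\mathrm{next}(z)$. Their total length is $O(mL)$. Their costs are bounded by a geometric series with sum $O(r_{j+1})=O(Kr_j)$.

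Unless $\mathrm{next}(z)=o$, its level is at least $j-m+2$ and $d(\mathrm{next}(z))\le d(z)-m+1$. So the quantity $2d(z)-\mathrm{level}(z)$ drops by at least $m$. This quantity lies between $-\beta$ and $2k+2$, and $m\le k+1$ in the last step. Following $\mathrm{next}$ therefore reaches $o$ within length $O(\beta L)$, which proves the claim.

Now remove every terminal $s$ adjacent to a hub with $d(z)\le k$. Both $\hat z_0(s)$ and the hub $\hat z_j(s)$ for the class $j$ of $s$ have been joined to $o$. By the invariant, $s$ has the required link.

The hubs with $d(z)\le k$ have no neighbours left. At the end of the stage, those other than $o$ cease to be live, and $o$ replaces them as a representative. The invariant persists because $L+O(\beta L)\le\beta^2L$. The purchase cost $O(KW_{k+1})=O(K^2W_k)$, and we charge it to the hubs that cease to be live. Each hub is charged once, so the group costs $O(K^2W)$. □

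## 4 The Multi-Commodity Problem

For a terminal $s$ of class $j$, write $r_s=r_j$ and define its *rate* as $\lambda_s=r_s/L_s$. Every finite rate in this section is $B/h$ times a power of two. It remains to connect $z_j(s_i)$ to $z_j(t_i)$ for each pair $i$ of class $j$.

### 4.1 Stations and requests

A *station* $S$ is a tree on a set of terminals, each of whose edges stands for a bought path and has the length of that path. It has a *size* $r(S)$, a *rate* $\lambda(S)$, and a *weight*

$$\omega(S)=r(S)+\lambda(S)\,\ell(S).$$

A *point station* consists of one terminal and has infinite rate and weight $r(S)$. Stations may overlap.

A *request* of size $r$ and length $L$ has rate $r/L$. It joins a member of one specified station to a member of another, possibly the same one. Both stations must have size at least $r$ and rate at least $r/L$.

**Lemma 4.1** *Given a family of requests, let $\omega$ be the total weight of the stations they specify. In polynomial time we can select requests of total size $O(K\omega)$ with the following property. In the graph formed by the stations and the selected requests, the ends of every request of length $L$ are within distance $O(\beta L)$.*

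**Proof.** Scan the requests by nonincreasing rate and build a spanning forest $F$ whose nodes are the stations. Root each of its trees and charge each request of $F$ to its child station. This shows that $F$ has total size at most $\sum_Sr(S)$. Select the requests of $F$.

For a rate $\lambda$, let $E_\lambda$ consist of the edges of stations of rate at least $\lambda$ and the requests of $F$ of rate at least $\lambda$. The two stations of any request of rate $\lambda$ are joined in $F$ by requests of rate at least $\lambda$. Every station on the way also has rate at least $\lambda$. So the ends of the request are connected in $E_\lambda$.

Consequently the graph formed by $E_\lambda$ and all requests of rate $\lambda$ has a spanning forest of length at most $\ell(E_\lambda)$. It has at most $2h$ nodes. By Theorem 2.2(2) it has a $4\beta$-spanner of length $O(K)\,\ell(E_\lambda)$. Select the requests of rate $\lambda$ in this spanner. Their total size is $O(K)\,\lambda\,\ell(E_\lambda)$.

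Finally, since the rates form a geometric sequence,

$$\sum_\lambda\lambda\,\ell(E_\lambda)\le2\sum_S\lambda(S)\ell(S)+2\sum_Sr(S)=2\omega,$$

where point stations contribute nothing to the first sum. □

### 4.2 Assigning ports

Put $M=K^{34}$. The procedure below declares each pair *discounted*, or else gives each of its terminals a *port* in some station. It handles the classes $j=1,\dots,J$ in this order.

**Procedure Ports, class $j$**

1. Declare a pair $i$ of class $j$ discounted if its ends have a $(2r_j,2L_i)$-link.
2. Consider each terminal $s$ of the other pairs of class $j$. If $s$ has a $(3r_j,3L_s)$-link to a member of a station of rate $\lambda_s$ and size at least $r_j$, make that member its port.
3. Let $T'$ be the set of terminals considered in Step 2 that have no port. If $T'$ is empty, go to the next class. By (N2) applied to $Z_j$, it has a $(2\sigma r_j,2\sigma)$-net $A_j$ with $|A_j|\le B/r_j$. Apply Lemma 3.1 to $A_j$ with $q=2B/(K^5r_j)$. Let $A_j'$ be the returned net in outcome (a), and let $A_j'=A_j$ in outcome (b). Make each member of $A_j'$ a point station of size $r_j$. The port of $s\in T'$ is the member of $A_j'$ to which it is linked.
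4. In outcome (b), call scale $j$ *exceptional* and the members of $A_j$ *anchors*. If this is the $K^6$-th exceptional scale, stop and return the average of the $K^6$ distributions obtained. Otherwise make the following two purchases.
   - **(i)** Form a graph on $A_j$ in which two anchors are adjacent if some path of cost at most $2Mr_j$ joins them. The edge stands for the shortest such path. Buy a $(2\beta-1)$-spanner of this graph, using Theorem 2.2(1).
   - **(ii)** For each rate $\lambda$, let $A_{j,\lambda}=\{a\in A_j:\lambda/M\le\lambda_a\le\beta M\lambda\}$. Give this set the metric $m_\lambda(a,a')=\min_P\,(c(P)+\lambda\ell(P))$, where $P$ ranges over $a$–$a'$ paths. All its members start as *unused* for this $\lambda$. For $\rho=r_J,r_{J-1},\dots,r_{j+34}$ in turn, let $k=\rho/(Mr_j)$. As long as Theorem 2.2(3) finds a tree of $m_\lambda$-length at most $4K^5\rho$ on $k$ unused members, buy its paths, make it a station of rate $\lambda$ and size $\rho$, and mark its members used.

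When the loop in (ii) finishes with a value $\rho$, no $k$ unused members of $A_{j,\lambda}$ span a tree of $m_\lambda$-length at most $2K^5\rho$.

We now bound the costs. Step 3 costs $O(\beta\tau B)$ over all classes. In each exceptional scale, (i) buys $O(K|A_j|)$ paths and costs $O(KMB)$.

An anchor lies in $O(\log(\beta M^2))=O(K)$ of the sets $A_{j,\lambda}$, and a station of size $\rho$ uses $\rho/(Mr_j)$ anchors. So the stations made in (ii) have total size $O(KMB)$ per exceptional scale. The cost and the weight of such a station are at most $5K^5$ times its size. Over all exceptional scales, Step 4 therefore costs $O(K^{46}B)$ and makes stations of total weight $O(K^{46}B)$.

The point stations of Step 3 have total weight $O(\beta\tau B/K^5+K^6B)$. Hence all stations made by the procedure have total weight

$$O(\beta\tau B/K^5+K^{46}B).\tag{3}$$

### 4.3 Bounding the number of exceptional scales

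**Lemma 4.2** *If Procedure Ports stops in Step 4, it returns a refutation.*

For each exceptional scale $j$, take the packing of the good anchors in $A_j$. Call a member $s$ of this packing a *witness* if $c(\mathcal B(s))<K^5r_j$. Witnesses of the same class have disjoint balls, and every witness $s$ satisfies

$$r_s\le c(P_s)\le c(\mathcal B(s))<K^5r_s.\tag{4}$$

A *predecessor* of a witness $s$ is a witness $a$ whose class is smaller than that of $s$ and congruent to it modulo 34. Thus $r_a\le r_s/M$. The heart of the analysis is the next lemma.

**Lemma 4.3** *For every witness $s$, the nodes of $P_s$ that lie on the paths of at most one predecessor have total cost at least $r_s/2$.*

**Proof of Lemma 4.2.** Fix a residue modulo 34. Among the witnesses with this residue whose paths contain a given node, Lemma 4.3 counts that node only for the two of lowest class. Summing over all witnesses gives $\sum_sr_s\le34\cdot4B$. So at most $136K^5\le K^6/2$ exceptional scales $j$ have more than $B/(K^5r_j)$ witnesses.

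Consider any other exceptional scale $j$. The members of its packing that are not witnesses have disjoint balls of cost at least $K^5r_j$. Thus the packing has at most $2B/(K^5r_j)=q$ members, and the good anchors are $q$-gatherable. By Lemma 3.1(b), the distribution of this scale gives mass at least $1/2$ to bad terminals. The average of all the distributions therefore gives them mass at least $1/4$. □

**Proof of Lemma 4.3.** Write $P=P_s$, $\rho=r_s$, $L=L_s$ and $\lambda=\rho/L$. Links refer to the nodes bought when the procedure begins the class of $s$. The predecessors of $s$ come from fewer than $K^6$ scales, and both purchases of Step 4 have been made for each of these scales.

Call a predecessor $a$ *slow* if $\lambda_a<\lambda/M$, *fast* if $\lambda_a>\beta M\lambda$, and *matched* otherwise. We treat the three kinds separately.

*Slow predecessors.* Fix a scale $r\le\rho/M$. Divide the nodes of $P$ into blocks by their distance from $s$, using intervals of width $Mr/\lambda$. There are at most $\rho/(Mr)+1\le2\rho/(Mr)$ blocks.

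A slow predecessor $a$ with $r_a=r$ has $L_a>Mr/\lambda$. So a block that meets $P_a$ lies in $\mathcal B(a)$, and by (4) it costs less than $K^5r$. Summing over blocks and scales, the nodes of $P$ on paths of slow predecessors cost at most

$$K^6\cdot2K^5\rho/M\le\rho/8.\tag{5}$$

*Fast predecessors.* Let $\mathcal F$ be the set of fast predecessors whose paths meet $P$. Each $b\in\mathcal F$ has $L_b<r_b/(\beta M\lambda)\le L$, so $P_b\subseteq\mathcal B(s)$. Paths of witnesses of one class are disjoint, so (4) gives

$$\sum_{b\in\mathcal F}r_b\le K^6\cdot K^5\rho=K^{11}\rho.\tag{6}$$

Let $I_b$ be the smallest subpath of $P$ that contains $P\cap P_b$. Its ends lie on $P_b$, and $P$ is a shortest path in $G[V^*]$. Hence $\ell(I_b)\le L_b$. It follows that $I_b\subseteq\mathcal B(b)$ and $c(I_b)<K^5r_b$.

Call a node of $P$ *doubly fast* if it lies on the paths of two fast predecessors $a$ and $b$. These have different classes, so we may assume $r_a\le r_b/M$. Fix one such choice for each doubly fast node, and give the node the *type* $(r_a,b)$.

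For $u$ before $u'$ on $P$, let $c[u,u')$ be the cost of the subpath from $u$ to $u'$ without $u'$, and let $\ell[u,u']$ be its length. There is a *jump* from $u$ to $u'$ if both have the same type $(r,b)$ and

$$K^{11}r\le c[u,u')\le Mr .$$

Given a jump, let $a$ and $a'$ be the fast predecessors of scale $r$ whose paths contain $u$ and $u'$. The route $a\to u\to u'\to a'$ along $P_a$, $P$ and $P_{a'}$ costs at most $2K^5r+Mr\le2Mr$. So purchase (i) joins $a$ to $a'$ by bought nodes, with stretch at most $2\beta$ relative to this route.

The *detour* of the jump goes from $u$ to $a$ along $P_a$, then to $a'$ on bought nodes, and then to $u'$ along $P_{a'}$. Its unbought nodes cost at most $2K^5r\le c[u,u')/K^5$. Its length is at most $3\beta(L_a+L_{a'}+\ell[u,u'])$.

Now walk along $P$ from $s$. If some jump starts at the current node, follow its detour. Otherwise call the node *paid* and move on to the next node of $P$, if there is one. The jumps taken cover disjoint intervals $[u,u')$. So the unbought nodes on all their detours cost at most $c(P)/K^5\le\rho$.

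To bound the length of the detours, note that each jump has $L_a+L_{a'}\le2r/(\beta M\lambda)\le c[u,u')/(\beta M\lambda)$. These terms sum to at most $K^5L/(\beta M)$. The subpaths $[u,u']$ are edge-disjoint and each lies in some $I_b$, so (6) gives

$$\sum\ell[u,u']\le\sum_{b\in\mathcal F}L_b\le K^{11}L/(\beta M).$$

The detours thus have total length at most $6K^{11}L/M\le L$, and the whole walk has length at most $2L$.

The pair of $s$ was not discounted, so the paid nodes cost more than $\rho$. Let $\mu$ be the shortest initial sequence of paid nodes with cost at least $\rho$. Then:

$$\begin{gathered}\text{for }u\in\mu,\text{ the walk from }s\text{ to }u\text{ has length at most }2L,\\ \text{and its unbought nodes other than }u\text{ cost at most }2\rho.\end{gathered}\tag{7}$$

Next we show that the paid doubly fast nodes cost little. Fix a type $(r,b)$. Divide the nodes of $I_b$ into blocks by the cost of the part of $I_b$ that precedes them, using intervals of width $Mr$. Since $r_b\ge Mr$, there are at most $2K^5r_b/(Mr)$ blocks.

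Let $u$ and $u'$ be the first and last paid nodes of this type in a block. No jump starts at $u$, so $c[u,u')<K^{11}r$. Also $c(u')<K^5r$ by (4). The paid nodes of this type therefore cost at most $2K^{11}r$ per block, and at most $4K^{16}r_b/M$ in all. Summing over $r$ and $b$ and using (6), the paid doubly fast nodes cost at most

$$K^6\cdot4K^{16}\cdot K^{11}\rho/M=4\rho/K\le\rho/8.\tag{8}$$

*Matched predecessors.* Suppose that the nodes of $\mu$ on paths of matched predecessors cost more than $\rho/8$. Then a single scale $r=r_j$ accounts for more than $\rho/(8K^6)$. By (4), more than $\rho/(8K^{11}r)$ matched predecessors of this scale have paths that meet $\mu$. Choose $k=\rho/(Mr)$ of them, which is possible since $M\ge8K^{11}$.

Each chosen predecessor $a$ belongs to $A_{j,\lambda}$ and has $\lambda L_a\le Mr$. Pick a node of $\mu$ on each $P_a$, and order the predecessors by the positions of these nodes on $P$. Joining consecutive ones through $P$ gives a path on the $k$ anchors whose $m_\lambda$-length is at most

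$$c(P)+\lambda\ell(P)+2k(K^5+M)r\le K^5\rho+5\rho\le2K^5\rho .$$

So one of them, say $a$, had been used by the time purchase (ii) finished with $\lambda$ and $\rho$. It belongs to a station of rate $\lambda$ and size at least $\rho$.

Follow the walk in (7) to a node of $P_a$, and continue along $P_a$ to $a$. Since $K^5r\le\rho$ and $L_a\le Mr/\lambda\le L$, this is a $(3\rho,3L)$-link. Step 2 would then have given $s$ a port, and $s$ would not be an anchor. Hence the nodes of $\mu$ on paths of matched predecessors cost at most $\rho/8$.

Remove from $\mu$ these nodes, the nodes counted in (5), and the nodes counted in (8). The remaining nodes cost at least $5\rho/8$, and each lies on the path of at most one predecessor. □

### 4.4 Proof of Theorem 1.1

**Proof of Proposition 2.1.** Apply Lemmas 3.2 and 3.3, and then run Procedure Ports. If any of these stops early, we have a refutation. Otherwise make every hub in $Z_j$, for $j\ge1$, a point station of size $r_j$. These stations have total weight $O(\beta\tau B/K^3)$.

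For each pair $i$ of class $j$ we create requests of size $r_j$ and length $L_i$, in two families.

- *First family.* If the pair is discounted, join $z_j(s_i)$ to $z_j(t_i)$. Otherwise join $z_j(s_i)$ to the port of $s_i$, and $z_j(t_i)$ to the port of $t_i$. The ends of each such request have an $(O(r_j),O(L_i))$-link.
- *Second family.* If the pair is not discounted, join its two ports. Since $\gamma_i<K^4r_j$, they have an $(O(K^4r_j),O(L_i))$-link.

Every station involved has size at least $r_j$ and rate at least $r_j/L_i$. The second family involves only stations counted in (3). Apply Lemma 4.1 to each family, and buy the links of the selected requests. The cost is

$$O(K)\left(\frac{\beta\tau B}{K^3}+K^{46}B\right)+O(K^5)\left(\frac{\beta\tau B}{K^5}+K^{46}B\right)=O(\beta\tau B+K^{51}B)=O(\beta\tau B).$$

All earlier purchases also cost $O(\beta\tau B)$. The ends of every request of pair $i$ are now joined by bought nodes within length $O(\beta L_i)$. Combining at most three requests with the two links from Lemma 3.3 connects $s_i$ to $t_i$ within length $O(\beta L_i)$. □

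**Proof of Theorem 1.1.** Give each pair an allowance $\theta_i$, initially $\Lambda/h$. Let $L_i$ be the least power of two with $L_i\ge\theta_i/\delta_i$, and apply Proposition 2.1. If it returns a refutation $y$, increase each $\theta_i$ by $(y_{s_i}+y_{t_i})\Lambda/h$, update the $L_i$, and repeat.

A bad pair has $\theta_i<\delta_id^*(s_i,t_i)$. One increase is at most $\Lambda/h$, which is also the initial value. So the increases that pair $i$ receives while it is bad sum to at most $\delta_id^*(s_i,t_i)$, and over all pairs they sum to at most $\Lambda$. Each refutation gives at least $\Lambda/(4h)$ to bad pairs. Hence there are at most $4h$ refutations.

The final call therefore has $\sum_i\delta_iL_i\le2\sum_i\theta_i\le10\Lambda$. It returns a solution of value

$$O(\beta\tau B)+O(\beta\Lambda)=O(\beta)\,(\tau\,\mathrm{OPT}_c+\mathrm{OPT}_\ell).$$

We abandon any guess of $B$ and $\Lambda$ that produces more than $4h$ refutations, and output the best solution found. □

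**Proof of Theorem 1.3.** Proposition 2.1 uses nothing about $V^*$ except that it is feasible and $c(V^*)\le B$. Take $V^*$ to be the set promised in the theorem. If $C=0$, the zero-cost nodes suffice. Otherwise guess $B\in[2C,4C]$ and round the costs as before. Add $\min_iL_i/n$ to every edge length, double the bounds, and round them up to powers of two. All pairs are then good, so no refutation exists, and Proposition 2.1 returns the required set. □

## 5 Discussion and Future Work

For MC a gap remains between Corollary 1.2 and the hardness result of [3]. The factor $\log\log\log h$ in our ratio comes only from the number of trials in Lemma 3.1. An $O(1)$ bound in place of $\tau$ in that lemma, for bounded degrees, would give an $O(\log h/\log\log h)$-approximation for MC.

Going further seems to need different tools. Colour coding limits a piece to $O(\log h)$ clients, and the stretch $O(\beta)$ comes from spanners of polylogarithmic average degree. It is also open whether the ratio for NMC can be $o(\log h)$ for all $\Delta=h^{o(1)}$.

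## A Separation for the Linear Program of Lemma 3.1

We are given $y,\pi\ge0$ with $y(N)=10B$. We must find a piece that violates (2) whenever some strict piece does. We use two standard results.

- In time $2^{O(k)}\mathrm{poly}(|N|)$ one can construct a family of colourings of $N$ with $k$ colours such that every set of at most $k$ elements receives distinct colours under some member of the family [1].
- A cheapest arborescence from a given root to $k$ given sinks, in a digraph with nonnegative arc costs, can be found in time $3^k$ times a polynomial. This is the directed form of the dynamic program of [14].

We take $k=2\kappa=O(\log h)$, so both running times are polynomial.

Let $\ell_{\min}$ be the least edge length. The *labels* are $0$ and the numbers $\ell_{\min}(1+1/n)^i$ for $i\ge0$, up to the first one that exceeds $12\max_sL_s$. There are polynomially many labels.

Fix a root $v$ and a colouring. Build a digraph with a node $(u,d)$ for each $u\in V$ and each label $d$, and with one sink for each colour. It has two kinds of arcs.

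- For each edge $uu'$, in each direction, there is an arc of cost $c(u')$ from $(u,d)$ to $(u',d')$. Here $d'$ is the least label that is at least $d+\ell(uu')$, if such a label exists.
- For $s\in N$ and $d\le12L_s$, there is an arc of cost $10B-y_s+\pi_{sv}\ge0$ from $(s,d)$ to the sink of the colour of $s$.

For every set $I$ of colours, compute a cheapest arborescence from $(v,0)$ to the sinks of $I$. It selects one terminal of each colour in $I$, so the selected terminals are distinct. Project the arborescence to $G$ and take a shortest-path tree from $v$ in the projection. Labels never underestimate lengths, so this tree is a piece $Q$ whose clients are the selected terminals. Moreover,

$$c(Q-v)-\sum_{s\in N_Q}(y_s-\pi_{sv})\tag{9}$$

is at most the cost of the arborescence minus $10B|I|$.

Conversely, let $Q'$ be a strict piece rooted at $v$, without leaves other than its clients and possibly $v$. Removing other leaves only lowers the price, so this loses nothing. Take a colouring under which the clients have distinct colours. Root paths in $Q'$ have fewer than $n$ edges, so rounding up along them gives each client a label of at most $(1+1/n)^n\cdot4L_s\le12L_s$.

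Thus $Q'$ lifts to an arborescence whose cost minus $10B|I|$ equals the value of (9) for $Q'$. The piece computed for this root, colouring and colour set has a value of (9) that is no larger. A piece rooted at $v$ violates (2) exactly when (9) is less than $-c(v)/\Delta-R$. So if $Q'$ violates (2), the computed piece does too. □
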